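# A Short Proof of Consistency for the Common-Indices Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The setting is a Partially Observable Markov Decision Process controlled through a particle filter. To estimate policy gradients, Coquelin, Deguest and Munos run the filter of a perturbed policy with the selection indices of the nominal one, and correct it by likelihood ratios. They deduce almost sure consistency from the convergence theory of Feynman-Kac models on path space. We give a short direct proof. After a rescaling, the nominal filter cancels, and consistency follows from two conditional expectations and a moment bound for independent variables. The argument also covers unbounded features, and actions computed from the particles themselves. An example shows that the condition on the likelihood ratios, implicit in the original proof, cannot be dropped.

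## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) couples a hidden state, a sequence of observations and a sequence of actions. We use the model of (Coquelin et al., 2008).

The **state process** evolves in a measurable space $X$ by $X_{t+1}=F(X_t,A_t,U_t)$, where the $U_t$ are i.i.d. with law $\nu$. A dummy pair $(x_0,a_0)$ generates $X_1$. The **observation process** is $Y_t=G(X_t,V_t)$, with independent noise $V_t$. Given $X_t=x$, the observation has density $g(x,\cdot)$, with values in $[0,1]$. The **belief state** $b_{t,\theta}$ is the law of $X_t$ given $Y_{1:t}$. A **policy** with parameter $\theta$ chooses $A_t=\pi_\theta(b_{t,\theta}(f))$, where $f:X\to\mathbb R^K$ is a measurable **feature** and $b(f)=\int f\,db$.

Beliefs are approximated by a Particle Filter (PF), whose resampling step is discontinuous in $\theta$. The **common-indices** method removes this obstacle to finite differences by reusing, at a perturbed parameter $\theta'$, the indices drawn at $\theta$. The main result of (Coquelin et al., 2008), their Proposition 2, is that the reweighted estimate converges almost surely to $b_{t,\theta'}(f)$ for $\theta'$ near $\theta$.

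Their proof writes $b_{t,\theta'}(f)$ as a quotient of two path integrals under the nominal model, and applies the strong law for Feynman-Kac particle systems (Del Moral & Miclo, 2000) to each. The probabilistic work lies in that strong law. Its usual proof controls a transition error, a normalization error and a selection error at every time step, see e.g. (Crisan & Doucet, 2002). More recently, (Tan et al., 2024) proved strong consistency of the same reweighting for uncontrolled models. Particle-dependent dynamics are studied in (Beskos et al., 2016). Error bounds under adaptive actions are given in (Tan & Xu, 2026), assuming finitely many actions, a mixing condition and a lower bound on $g$.

The proof given here uses no convergence theorem for particle systems. It needs neither the path space nor the convergence of the nominal filter, and it has no normalization error. One pair of inequalities yields both the recursion and the required moment bounds.

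The ingredients are classical. Resampling with arbitrary probabilities and compensating in the weights is described in (Liu, 2001, Section 3.4.4). The linear evolution of unnormalized particle measures is due to Del Moral, see (Del Moral, 2004), and is used for general resampling schemes in (Webber, 2019). Summing moments is the standard route to almost sure convergence (Crisan & Doucet, 2002). The contribution is to combine them so that the other steps become unnecessary.

Section 2 describes the estimator, Section 3 states the results, and Section 4 tests the hypotheses on two examples. The whole proof of the main result is in Appendices A and B. Appendices C and D contain complements.

## 2 Particle Filters with common indices

### 2.1 The exact belief

Fix $\theta'$ and the noise $(U_t,V_t)$ of the true system. Let $a_t$ and $y_t$ be the resulting actions and observations when $\pi_{\theta'}$ is given exact beliefs. From now on, probabilities refer to the draws of the PF. Define

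$$Q_t\varphi(x)=\int g\big(F(x,a_{t-1},u),y_t\big)\,\varphi\big(F(x,a_{t-1},u)\big)\,\nu(du).$$

Bayes' formula reads

$$b_{t,\theta'}(f)=\frac{\gamma_t(f)}{\gamma_t(1)},\qquad\text{where }\gamma_0=\delta_{x_0}\text{ and }\gamma_t(\varphi)=\gamma_{t-1}(Q_t\varphi).\tag{1}$$

The number $\gamma_t(1)$ is the density of $Y_{1:t}$ at its observed value. It is therefore positive for almost every realization of the noise, and we consider such a realization.

### 2.2 The estimate

Two populations of $N$ particles, a nominal one for $\theta$ and a perturbed one for $\theta'$, share their transition noise and their selection indices. Algorithm 1 follows the perturbed population.

**Algorithm 1** Common-indices filter

> Start from $x_0^i=x_0$ and $l_0^i=1$. For $t=1,2,\dots$:
>
> **Transition step.** Draw $u_{t-1}^{1:N}$ i.i.d. from $\nu$. Set $\tilde x_t^j=F(x_{t-1}^j,a_{t-1},u_{t-1}^j)$ and $g_t^j=g(\tilde x_t^j,y_t)$.
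>
> **Nominal weights.** Let $q_t^j$ be the value of $g$ at the $j$-th nominal particle and the nominal observation. Set $w_t^j=q_t^j/\sum_i q_t^i$.
>
> **Selection step.** Draw indices $k_t^{1:N}$ according to $w_t^{1:N}$. With $k=k_t^i$, set $x_t^i=\tilde x_t^k$ and $l_t^i=l_{t-1}^k\,g_t^k/q_t^k$.

Thus $l_t^i$ is the product of the likelihood ratios along the ancestry of particle $i$. The estimate, which is equation (3) of (Coquelin et al., 2008), is

$$b^N_{t,\theta'}(f)=\frac{\sum_i l_t^i f(x_t^i)}{\sum_i l_t^i}.\tag{2}$$

We use the conventions $0/0=0$ and $0\cdot\infty=0$, and take $w_t$ uniform if all the $q_t^j$ vanish.

Let $\tilde{\mathcal F}_t$ and $\mathcal F_t$ be the information available just before and just after selection at time $t$. Given $\tilde{\mathcal F}_t$, the indices are independent and satisfy $\sum_i\mathbb P(k_t^i=j\mid\tilde{\mathcal F}_t)=Nw_t^j$. This covers multinomial, stratified and residual resampling. Runs with different $N$ may be coupled in any way.

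All that the main proof uses about the nominal population is that $q_t^j$ is $\tilde{\mathcal F}_t$-measurable and lies in $[0,1]$.

## 3 A direct approach to consistency

### 3.1 Conditionally independent averages

The only limit theorem we need is the following classical fact, proved in Appendix A.

**Proposition 1.** *Let $p>2$. For each $N$, let $\xi^{1:N}$ be nonnegative random variables, independent given a $\sigma$-field $\mathcal G_N$. If $\sup_N\frac1N\sum_i\mathbb E[(\xi^i)^p]<\infty$, then $\frac1N\sum_i\big(\xi^i-\mathbb E[\xi^i\mid\mathcal G_N]\big)\to0$ almost surely.*

### 3.2 Cancelling the nominal filter

Multiplying all the $l_t^i$ by a common positive factor does not change (2). We choose

$$Z_t=\prod_{s=1}^t\Big(\frac1N\sum_j q_s^j\Big)\in[0,1],\qquad \gamma_t^N(\varphi)=\frac{Z_t}N\sum_i l_t^i\varphi(x_t^i),$$

because then

$$Z_t\,w_t^j=\frac{Z_{t-1}}N\,q_t^j.\tag{3}$$

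When we average over the selection step, the factor $q_t^j$ in (3) cancels the denominator of the likelihood ratio. In conditional mean, $\gamma_t^N$ therefore follows the linear recursion (1), in which $\theta$ does not appear.

Write $W=1+|f|$ and

$$M_t^N(\varphi)=\mathbb E\Big[\frac{Z_t}N\sum_i\big(l_t^i\varphi(x_t^i)\big)^p\Big].$$

We use a support condition and a moment condition.

- **(S)** Almost surely, $q_s^j=0$ implies $g_s^j=0$, for all $s\le t$ and all $j$.
- **(M)** For some $p>2$, $\sup_N M_t^N(W)<\infty$.

The main result is proved in Appendix B.

**Proposition 2.** *For every $\theta'$ satisfying (S) and (M), $\lim_{N\to\infty}b^N_{t,\theta'}(f)=b_{t,\theta'}(f)$ almost surely.*

The original statement specifies its "weak conditions" only through two references. Its proof applies them with potential $q$ to the test functions $l_t$ and $l_tf$. Both cases are covered.

- **The general assumptions**, those of (Del Moral & Miclo, 2000), concern positive potentials and bounded test functions. Positivity gives (S), and boundedness of $l_t$ and $l_tf$ gives (M), since $Z_t\le1$. Proposition 2 thus gives the original conclusion on any neighborhood of $\theta$ where these assumptions hold. If $f$ is bounded and $g$ is bounded away from zero, it applies to every $\theta'$.
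- **The refined assumptions**, those of (Douc & Moulines, 2008), allow integrable test functions, but their conclusion is convergence in probability. The same proof yields that conclusion under (S) alone, for every $f\in L^1(b_{t,\theta'})$ (Appendix D). Section 4 shows that almost sure convergence can then fail.

Condition (M) can also be read directly from the model. Suppose that the nominal actions and observations are the exact ones, as in the original proof. Appendix D shows that, for every $N$,

$$M_t^N(W)=\mathbb E\Big[\big(l_tW(x_t)\big)^p\prod_{s=1}^tq_s\Big],\tag{4}$$

where the right side refers to a single pair of particles evolving without selection. So (M) says that the two test functions have a moment of some order $p>2$ under the nominal posterior.

### 3.3 Actions computed from the particles

In the gradient algorithm of (Coquelin et al., 2008, Algorithm 3), the action is $a_t^N=\pi_{\theta'}(b^N_{t,\theta'}(f))$. The true state $X_t^N$ and the observation $y_t^N$ then depend on the particles, and Algorithm 1 runs with $(a_{t-1}^N,y_t^N)$ in place of $(a_{t-1},y_t)$. The original proof does not address this dependence. Here it requires only a continuity argument, given in Appendix C.

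**Proposition 3.** *Let the state, action and observation spaces be closed subsets of Euclidean spaces, and let $F(\cdot,\cdot,u)$, $G(\cdot,v)$, $g$, $f$ and $\pi_{\theta'}$ be continuous. Assume that for each compact set of actions there is a $\nu$-integrable $\rho$ such that, for all $x$, all $u$ and all $a$ in that set,*

$$W(F(x,a,u))\le\rho(u)W(x).\tag{5}$$

*If (S) and (M) hold at each time up to $t$ for the filter with feedback, then almost surely $b^N_{t,\theta'}(f)\to b_{t,\theta'}(f)$, $a_t^N\to a_t$ and $X_t^N\to X_t$.*

Condition (5) is automatic for bounded $f$. For a continuous reward, applying Proposition 3 at $\theta'=\theta\pm h$ shows that the finite-difference estimate converges to the exact difference quotient along the fixed sample path.

## 4 Two examples

**The navigation model.** In the experiment of (Coquelin et al., 2008), a robot in the plane makes steps of length $d$ with additive noise. The feature is $f(x)=x$ and, up to an irrelevant constant factor, $g(x,y)=\exp(-(y-|x|^2)^2/2\sigma^2)$. Neither the feature nor, in general, the likelihood ratios are bounded.

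Paired particles stay within distance $2dt$ of each other. For fixed system noise, the observations are bounded uniformly in $N$. Hence, for $s\le t$ and any $p>2$,

$$\log\frac{(g_s^j)^p}{(q_s^j)^{p-1}}=-\frac{|\tilde x_s^j|^4}{2\sigma^2}+O\big(1+|\tilde x_s^j|^3\big).$$

It follows that $(g_s^jW(\tilde x_s^j))^p\le C(q_s^j)^{p-1}$ for a constant $C$. The equality in (6) below then gives $M_s^N(W)\le C\,M_{s-1}^N(1)$, so $M_s^N(W)\le C^s$. Thus Proposition 2 applies for every $\theta'$. Proposition 3 applies for every continuous policy. (The policy of the original experiment is singular when the belief mean is zero.)

**Conditions on $f$ alone do not suffice.** Particle methods can converge in probability without converging almost surely (Rohrbach & Jack, 2022). This happens for (2) in a smooth model with bounded $f$, for $\theta'$ arbitrarily close to $\theta$.

Let $U_t$ be standard normal, $X_1=U_0$, $X_2=A_1U_1$, $\pi_\theta\equiv\theta$ and $f(x)=e^{-x^2}$. Let $Y_t=X_t+V_t$, where $V_t$ has density $\kappa(z)=z^2e^{-z^2/2}/\sqrt{2\pi}$. Take $\theta=1<\theta'$, and use multinomial selection with fresh random numbers for each $N$. Almost surely all the $q_s^j$ are positive, so (S) holds, and $l_1^i=1$.

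Put $v=V_2\ne0$, $y=U_1+v$ and $z^j=y-u_1^j$. At time 2, particle $j$ has position $\theta'(y-z^j)$, nominal weight $q_2^j=\kappa(z^j)$, and likelihood ratio

$$\frac{\kappa(\theta'z^j+(1-\theta')v)}{\kappa(z^j)}.$$

This ratio is bounded on $\{|z^j|\ge\eta\}$ for each $\eta>0$, and is at least $c/(z^j)^2$ near zero. Here and below, $c$ denotes positive constants independent of $N$.

Let $\delta=N^{-2/3}$. The number of $j$ with $z^j\in[\delta,2\delta]$ is binomial with mean of order $N^{1/3}$. By Chernoff's bound and the Borel-Cantelli lemma, it almost surely exceeds $cN^{1/3}$ for all large $N$. Each such $j$ has $w_2^j\ge c\delta^2/N$, so their total weight is at least $cN^{-2}$. Given the transition noise, one of them is therefore selected with probability at least $c/N$. By the second Borel-Cantelli lemma, this happens for infinitely many $N$.

Along these $N$ we have $\sum_il_2^i\ge cN^{4/3}$, while the selected particles with $|z^j|\ge\eta$ contribute only $O(N)$. So (2) converges to $f(\theta'y)$ along this subsequence. The difference $f(\theta'y)-b_{2,\theta'}(f)$ is continuous in $(\theta',y,v)$. It is positive at $(1,0,1)$, because the belief has a density and $f$ has its unique maximum at zero. Hence, on a set of sample paths of positive probability, almost sure consistency fails for every $\theta'$ in some interval $(1,1+\varepsilon)$.

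## A Proof of Proposition 1

Put $d^i=\xi^i-\mathbb E[\xi^i\mid\mathcal G_N]$, so that $\mathbb E|d^i|^p\le2^p\,\mathbb E[(\xi^i)^p]$. Given $\mathcal G_N$, the $d^i$ are independent and centered. Therefore

$$\mathbb E\Big|\sum_id^i\Big|^p\le C_p\,\mathbb E\Big(\sum_i(d^i)^2\Big)^{p/2}\le C_pN^{p/2-1}\sum_i\mathbb E|d^i|^p=O(N^{p/2}).$$

The first step is the Marcinkiewicz-Zygmund inequality for independent centered variables (Chow & Teicher, 1997, Section 10.3), applied conditionally, with $C_p$ depending only on $p$. For $p=4$, which suffices for bounded test functions, it follows with $C_4=3$ by expanding the fourth power. The second step is convexity.

Since $p>2$, the series $\sum_N|\frac1N\sum_id^i|^p$ has finite expectation, so its terms tend to zero almost surely. $\square$

## B Proof of Proposition 2

We prove the following by induction on $t$.

*If $\varphi:X\to[0,\infty]$ is measurable and $\sup_NM_t^N(\varphi)<\infty$, then $\gamma_t^N(\varphi)\to\gamma_t(\varphi)<\infty$ almost surely.*

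For $t=0$ this holds because $\gamma_0^N=\gamma_0$ and $M_0^N(\varphi)=\varphi(x_0)^p$. For $t\ge1$, put

$$\alpha^i=l_t^i\,\varphi(x_t^i),\qquad\beta^j=l_{t-1}^j\,g_t^j\,\varphi(\tilde x_t^j),$$

so that $\alpha^i=\beta^k/q_t^k$ with $k=k_t^i$. Let $m\in\{1,p\}$. For the selection step, (3), (S) and $q_t^j\le1$ give

$$\mathbb E\Big[\frac{Z_t}N\sum_i(\alpha^i)^m\,\Big|\,\tilde{\mathcal F}_t\Big]=\frac{Z_{t-1}}N\sum_jq_t^j\Big(\frac{\beta^j}{q_t^j}\Big)^m\ \ge\ \frac{Z_{t-1}}N\sum_j(\beta^j)^m.\tag{6}$$

For the transition step, the definition of $Q_t$ and Jensen's inequality give

$$\mathbb E\Big[\frac{Z_{t-1}}N\sum_j(\beta^j)^m\,\Big|\,\mathcal F_{t-1}\Big]\ \ge\ \frac{Z_{t-1}}N\sum_j\big(l_{t-1}^j\,Q_t\varphi(x_{t-1}^j)\big)^m.\tag{7}$$

**Take $m=p$.** Taking expectations, we get

$$M_{t-1}^N(Q_t\varphi)\le\mathbb E\Big[\frac{Z_{t-1}}N\sum_j(\beta^j)^p\Big]\le M_t^N(\varphi).$$

So the induction hypothesis applies to $Q_t\varphi$. Since $Z_s^p\le Z_s$, Proposition 1 applies to the $Z_t\alpha^i$, which are independent given $\tilde{\mathcal F}_t$, and to the $Z_{t-1}\beta^j$, which are independent given $\mathcal F_{t-1}$.

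**Take $m=1$.** Now (6) and (7) are equalities. The two applications of Proposition 1 say that $\frac{Z_{t-1}}N\sum_j\beta^j$ differs by $o(1)$ from both $\gamma_t^N(\varphi)$ and $\gamma_{t-1}^N(Q_t\varphi)$. Hence

$$\gamma_t^N(\varphi)-\gamma_{t-1}^N(Q_t\varphi)\to0\quad\text{almost surely.}\tag{8}$$

By the induction hypothesis, $\gamma_{t-1}^N(Q_t\varphi)\to\gamma_{t-1}(Q_t\varphi)=\gamma_t(\varphi)<\infty$. This completes the induction.

By (M), we may take for $\varphi$ the constant 1 and the positive and negative parts of each coordinate of $f$. Since $\gamma_t(1)>0$, almost surely $\gamma_t^N(1)>0$ for large $N$, and

$$b_{t,\theta'}^N(f)=\frac{\gamma_t^N(f)}{\gamma_t^N(1)}\longrightarrow\frac{\gamma_t(f)}{\gamma_t(1)}=b_{t,\theta'}(f).\qquad\square$$

## C Proof of Proposition 3

Let $\mathcal C$ be the set of continuous $\varphi\ge0$ bounded by a multiple of $W$. We show by induction that, almost surely, $(X_t^N,a_t^N)\to(X_t,a_t)$, and that $\gamma_t^N(\varphi)\to\gamma_t(\varphi)$ almost surely for each $\varphi\in\mathcal C$. The case $t=0$ is trivial. Note that (5) gives $\gamma_s(W)<\infty$ for all $s$.

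Assume the claim at time $t-1$. Continuity of $F$ and $G$ gives $X_t^N\to X_t$ and $y_t^N\to y_t$. Fix $\varphi\in\mathcal C$. Write $Q^{a,y}$ for $Q_t$ with $(a,y)$ in place of $(a_{t-1},y_t)$, and set $Q_t^N=Q^{a_{t-1}^N,y_t^N}$.

The pair $(a_{t-1}^N,y_t^N)$ is $\mathcal F_{t-1}$-measurable, since the system noise is fixed. So the derivation of (8) is unchanged and gives $\gamma_t^N(\varphi)-\gamma_{t-1}^N(Q_t^N\varphi)\to0$ almost surely.

By (5) and dominated convergence, $Q^{a,y}\varphi(x)$ is jointly continuous in $(x,a,y)$. It is bounded by a multiple of $W(x)$, locally uniformly in $a$. By compactness of closed balls, $\mathcal C$ therefore contains $Q_t\varphi$ and

$$\Delta_\varepsilon(x)=\sup_{|(a,y)-(a_{t-1},y_t)|\le\varepsilon}\big|Q^{a,y}\varphi(x)-Q_t\varphi(x)\big|.$$

Almost surely, for all $\varepsilon\in\{1,\frac12,\frac13,\dots\}$,

$$\limsup_N\big|\gamma_{t-1}^N(Q_t^N\varphi)-\gamma_{t-1}^N(Q_t\varphi)\big|\le\lim_N\gamma_{t-1}^N(\Delta_\varepsilon)=\gamma_{t-1}(\Delta_\varepsilon).$$

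As $\varepsilon\downarrow0$ we have $\Delta_\varepsilon\downarrow0$ pointwise, so the right side tends to zero by dominated convergence. Hence $\gamma_t^N(\varphi)\to\gamma_{t-1}(Q_t\varphi)=\gamma_t(\varphi)$. As in Appendix B, $b_{t,\theta'}^N(f)\to b_{t,\theta'}(f)$, and continuity of $\pi_{\theta'}$ gives $a_t^N\to a_t$. $\square$

## D Complements on the moment condition

Here both populations use the exact actions and observations. Then $x_t$, $l_t$ and $q_t$ are fixed functions of a particle's ancestral noise $u_{0:t-1}$.

**Proof of (4).** For a function $H\ge0$ of this noise, let $\Gamma_t(H)$ be $Z_t$ times the average of $H$ over the particles after selection at time $t$. By (3),

$$\mathbb E[\Gamma_t(H)\mid\mathcal F_{t-1}]=\Gamma_{t-1}\Big(\int q_tH\,\nu(du_{t-1})\Big).$$

Iterating gives $\mathbb E[\Gamma_t(H)]=\int H\prod_sq_s\,d\nu^{\otimes t}$. Take $H=(l_tW(x_t))^p$. $\square$

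**Convergence in probability without (M).** Assume (S) and $f\in L^1(b_{t,\theta'})$. Under the finite measure $\prod_sq_s\,d\nu^{\otimes t}$, the function $l_tW(x_t)$ has integral at most $\gamma_t(W)<\infty$. By de la Vallée-Poussin's criterion, $\Psi(l_tW(x_t))$ is integrable too, for some convex increasing $\Psi$ with $\Psi(0)=0$ and $\Psi(z)/z\to\infty$. By the identity just proved, (M) holds with $\Psi(z)$ in place of $z^p$.

Apart from Proposition 1, Appendix B uses only that this function is increasing, unbounded and convex, and that $\Psi(\lambda z)\le\lambda\Psi(z)$ for $\lambda\in[0,1]$. In Proposition 1, suppose that $\frac1N\sum_i\mathbb E\Psi(\xi^i)\le C$. Splitting each $\xi^i$ according to whether it exceeds a large level $R$ gives

$$\mathbb E\Big|\frac1N\sum_id^i\Big|\le\frac R{\sqrt N}+\frac{2CR}{\Psi(R)}.$$

Let $N\to\infty$ and then $R\to\infty$. Proposition 1, and with it Appendix B, holds with convergence in probability. $\square$
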